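# Graphical Bandits Below the Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

When payoffs are deterministic, the graphical bandit algorithm of Amin, Kearns and Syed has total regret at most the rank of a coefficient matrix. We show that the rank can overstate the cost of learning by a polynomial factor. For every decomposition of bounded arity, the least achievable total error in predicting payoffs is, up to logarithmic factors, the maximum over sets of variables of the rank of the set divided by the square root of its size. We then give a polynomial-time bandit algorithm for action subgraphs of bounded treewidth whose total regret can be polynomially smaller than the rank, and prove it optimal up to logarithmic factors for a broad class of models.

## 1 Introduction

We ask what it costs to learn a graphical bandit problem when there is no noise. In the model of Amin et al. (2011), Nature sets the context variables $C$, the learner sets the action variables $A$, and the payoff is a sum of unknown local potentials on $V=A\cup C$. Only the sum is observed. With deterministic payoffs, their algorithm either plays optimally or observes a linearly independent equation. Its total regret is therefore at most the rank $d$ of the coefficient matrix, a quantity they go on to bound from below in terms of the graph.

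The rank counts the rounds in which the learner is uncertain, but says nothing about how wrong it is in those rounds. Is the rank the true cost of learning? If not, which property of the graph is?

Our first result settles this for predicting payoffs. Let $r(U)$ be the rank of the model restricted to the variables $U$. For every decomposition of bounded arity, with arbitrary domain sizes, the minimax total absolute error is
$$\widetilde\Theta\Big(\max_{\emptyset\ne U\subseteq V} r(U)/\sqrt{|U|}\Big).$$
On a tree of $N$ variables with $m$ values each, this is $m^2\sqrt N$, whereas the rank has order $m^2N$.

Our second result concerns regret. Suppose that action domains are bounded, and that the action subgraph has bounded treewidth and maximum degree $\Delta$. We give a regret bound for every such model. If every action potential may interact with every context potential, and no set of context variables is much denser than the whole, the bound is tight, and the minimax total regret is
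$$\widetilde\Theta\Big(d\cdot\Big(\frac{\Delta+1}{|A|}+\sqrt{\frac{|A|}{|V|}}\Big)\Big).$$
In these models the rank is the right answer only if the learner controls a large share of the variables, or one action variable is adjacent to a large share of the others. Both upper bounds are attained in polynomial time.

We make no sparsity or norm assumption. The savings come from a condition already present in the model: the payoff lies in $[0,1]$ on every assignment. Since variables can be set independently, this prevents many potentials from being large at once.

## 2 Related Work

For deterministic payoffs, the best earlier horizon-free bound we know of is the dimension. It follows from KWIK learning (Li et al., 2008; Amin et al., 2011) or from the eluder dimension (Wen and Van Roy, 2013). Attias et al. (2023) characterize the total error of realizable online regression by an abstract dimension. Our first result evaluates that dimension for graphical models, with an efficient algorithm. Combining predictors across scales, as we do in Section 6.3, is an idea used by Daskalakis and Golowich (2022).

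Lemma 1 rests on a classical mixed-norm inequality in the tradition of Littlewood and of Bohnenblust and Hille; see Defant et al. (2019) for the Boolean cube. Our proof of it follows the bound on $L_1$ influences of Filmus et al. (2016). Eskenazis and Ivanisvili (2022) used such inequalities to learn bounded low-degree polynomials from uniformly random examples. In contrast, our inputs are adversarial, domains may be large, and the bounds depend on the particular graph. The weight update we use is a variant of those of Kivinen and Warmuth (1997) and Cesa-Bianchi et al. (2007).

We turn predictions into actions by the reduction of Foster and Rakhlin (2020), in the barrier form of Foster et al. (2020). Zhu et al. (2022) make this reduction efficient for large linear action spaces. These regret bounds grow with the horizon. To remove that growth we add exploration steps that are cheap and always raise the rank of the data. One of our lower bounds is in the spirit of apple tasting (Helmbold et al., 2000).

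## 3 Preliminaries

Each variable $v\in V$ has a finite domain $X_v$ with $2\le|X_v|\le m$. A complete assignment is $x=(y,c)$, where $y$ is a joint action and $c$ is a joint context. Let $n=|A|\ge1$.

### 3.1 Learning Protocol

There is an unknown function $F$ from complete assignments to $[0,1]$. In each round $t=1,\dots,T$:

1. Nature reveals a joint context $c^t$.
2. The learner chooses a joint action $y^t$.
3. The learner observes $F(y^t,c^t)$.

The regret is $\mathbb E\sum_t\big(\max_yF(y,c^t)-F(y^t,c^t)\big)$. In the *estimation problem*, Nature instead reveals a complete assignment $x^t$, and the learner predicts $F(x^t)$ before observing it. The loss is the expected total absolute error.

Let $R^*$ and $E^*$ be the suprema over $T$ of the minimax values of these two problems. Our upper bounds on them allow Nature to adapt to the past, and do not use $T$. Our lower bounds use sequences fixed in advance, and apply to randomized learners that know $T$.

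### 3.2 Assumption on Payoff Function

**Assumption 1.** *For a known collection $\mathcal P$ of sets of at most $k$ variables, covering $V$, we have $F(x)=\sum_{P\in\mathcal P}f_P(x_P)$.*

Let $\mathcal E$ consist of all subsets of members of $\mathcal P$, including $\emptyset$. Fix a *default* value in each domain. A *feature* is a pair $i=(e,a)$, where $e\in\mathcal E$ and $a$ assigns non-default values to $e$. Let $\psi_i(x)=\mathbf 1[x_e=a]$. The set $e$ has
$$w(e)=\prod_{v\in e}(|X_v|-1)$$
features. We call this its *weight*, and write $w_i=w(e)$.

The $\psi_i$ span the sums of potentials. Let $x^{(i)}$ equal $a$ on $e$ and the default elsewhere. If features are ordered by $|e|$, then
$$\psi_i(x^{(i)})=1,\qquad \psi_i(x^{(j)})=0\quad\text{for } j<i. \tag{1}$$
So the $\psi_i$ form a basis, and $F=\sum_i\theta_i\psi_i$ for unique coefficients. Inclusion–exclusion gives $|\theta_i|\le2^k$.

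For $U\subseteq V$, let $\mathcal F_U$ be the span of the features with $e\subseteq U$. Its dimension is
$$r(U)=\sum_{e\in\mathcal E,\ e\subseteq U}w(e).$$
The rank of the coefficient matrix of Amin et al. is $d=r(V)\ge\max(|V|,m)$. Put $L=\lceil\log_2d\rceil$.

We treat $k$ as a constant, and a tilde hides powers of $L$. Running times count real arithmetic operations, including elementary functions.

### 3.3 Interaction Graphs

Our bounds involve two parameters:
$$\Psi=\max_{\emptyset\ne U\subseteq V}\frac{r(U)}{\sqrt{|U|}},\qquad \rho=\max_{\emptyset\ne U\subseteq V}\frac{r(U)}{|U|}.$$

A family $\mathcal E'\subseteq\mathcal E$ has *load* $\kappa\ge1$ if each nonempty member can be assigned to one of its variables so that no variable receives total weight above $\kappa$. Such assignments are found by *peeling*. From the current set $U$, delete the variable $v$ for which the sets $e$ with $v\in e\subseteq U$ have least total weight, and assign those sets to $v$. By averaging, $v$ receives weight at most $k\,r(U)/|U|$. Peeling all of $V$ shows that $\mathcal E$ has load at most $k\rho$.

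The *action subgraph* $G_A$ joins two action variables if they share a potential. Let $\Delta$ be its maximum degree. For our bandit algorithm, but not for estimation, we need the following.

**Assumption 2.** *The treewidth of $G_A$ and the domain sizes of the action variables are bounded by constants.*

The members of $\mathcal E$ inside $A$ are cliques of $G_A$, and a graph of bounded treewidth on $s$ vertices has $O(s+1)$ cliques. Hence $r(J)=O(|J|+1)$ for $J\subseteq A$, these members have load $O(1)$, and each action variable lies in $O(\Delta+1)$ of them.

As an illustration, suppose an ad is a sequence of $n$ binary design choices, and a query is described by $N\ge n$ binary keyword indicators. There is one potential for each keyword and each pair of consecutive choices. Then $d=2n(N+1)$, but $\rho=\Theta(n)$ however large the vocabulary is.

### 3.4 A Consequence of Bounded Payoffs

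**Lemma 1.** *Let $I$ be the set of features of a family of load $\kappa$, and let $\beta=1+2k^218^k$. For every $x$,*
$$\sum_{i\in I}\sqrt{w_i}\,|\theta_i|\,\psi_i(x)\le\beta\sqrt\kappa,\qquad\text{and}\qquad\sum_{i\in I}\frac{|\theta_i|}{\sqrt{w_i}}\le\beta\sqrt\kappa .$$

*Proof.* Fix $x$. Let $g_e=\theta_{(e,x_e)}$ if $x_e$ has no default value, and $g_e=0$ otherwise. Define $G(s)=\sum_eg_e\prod_{v\in e}s_v$. For $s\in\{0,1\}^V$, this is the value of $F$ after resetting the variables with $s_v=0$ to their defaults. By multilinearity, $|G|\le1$ on $[0,1]^V$.

Now let $s\in\{\pm1\}^V$, and replace each entry $-1$ by $u$. We obtain a polynomial in $u$ of degree at most $k$, bounded by 1 on $[0,1]$. By Chebyshev's extremal inequality its absolute value at $-1$ is at most $T_k(3)\le6^k$. Thus $|G|\le6^k$ on $[-1,1]^V$.

Next multiply the entries of $s$ in a set $S$ by $u\in[-1,1]$. Markov's derivative inequality at $u=1$ gives $|\sum_{v\in S}s_v\partial_vG(s)|\le k^26^k$. Treating positive and negative terms separately, we get $\sum_v|\partial_vG(s)|\le2k^26^k$.

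For polynomials of degree at most $k$ in uniform signs, Bonami's inequality $\|h\|_4\le3^{k/2}\|h\|_2$ and Hölder's inequality give $\|h\|_2\le3^k\|h\|_1$. Therefore
$$\sum_v\Big(\sum_{e\ni v}g_e^2\Big)^{1/2}=\sum_v\|\partial_vG\|_2\le2k^218^k .$$
Apply Cauchy–Schwarz to the sets assigned to each $v$, and use $|g_\emptyset|\le1$. This proves the first claim. For the second, average the first over $x$ with independent uniform non-default values, for which $\mathbb E\psi_i(x)=1/w_i$. □

## 4 Algorithm Overview

In Section 5 we describe `SampleAct`, which turns a payoff estimate into a random action whose regret is controlled by the squared error of the estimate.

In Section 6 we build two estimators from Lemma 1. `SqEst` has total squared error $\widetilde O(\rho)$. `AbsEst` has total absolute error $\widetilde O(\Psi)$, which it achieves by treating the dense part of the graph with least squares.

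In Section 7 we combine `SampleAct` and `SqEst` into `ProbeBandits`. The difficulty is that the sampled action may teach us nothing new, so that exploration need never end. When this happens we play a small modification of it, and we show that these modifications cost little in total. Section 8 gives the lower bounds.

## 5 Action Sampling Subroutine

Under Assumption 2, fix a rooted tree decomposition of $G_A$ with at most $n$ bags of constant size. Let $M=O(n)$ be the number of pairs $(B,a)$, where $B$ is a bag and $a$ is an assignment to it. Any positive bag marginals $\mu_B$ that agree on the intersections of adjacent bags define a distribution $\pi$ on joint actions: sample from the root down, conditioning each bag on its intersection with its parent.

Given $\gamma>0$ and an estimate $\hat f\in\mathcal F_A$ with values in $[-1,2]$, `SampleAct` chooses consistent marginals maximizing
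$$\mathbb E_\pi\hat f+\frac1\gamma\sum_{B,a}\ln\mu_B(a),$$
and samples from $\pi$. The first term is linear in $\mu$, so this is a concave program of size $O(n)$.

**Lemma 2.** *`SampleAct` can be implemented in time polynomial in $n$, $\gamma$ and $1/\gamma$ so that, for every $f\in\mathcal F_A$,*
$$\max_yf(y)-\mathbb E_\pi f\le\frac{M+1}\gamma+\frac\gamma4\,\mathbb E_\pi(f-\hat f)^2 .$$

*Proof.* At the optimum, the derivative toward the marginals of any single action $y$ is nonpositive:
$$\hat f(y)-\mathbb E_\pi\hat f+\frac1\gamma\sum_B\frac1{\mu_B(y_B)}\le\frac M\gamma. \tag{2}$$
In particular every marginal probability is at least $1/(M+3\gamma)$. The objective is $(1/\gamma)$-strongly concave, so solving the program to inverse polynomial accuracy gives (2) with $M+1$ in place of $M$.

Write $h=f-\hat f$ as a sum of functions of bags. Working from the leaves up, subtract from each bag's function its conditional mean given the intersection with the parent, and add this mean to the parent's function. At the root, subtract the mean. This gives $h-\mathbb E_\pi h=\sum_Bh_B$, where each $h_B$ has mean zero given the variables sampled before $B$. The $h_B$ are therefore orthogonal, and
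$$h(y)-\mathbb E_\pi h\le\sum_B\Big(\frac1{\gamma\mu_B(y_B)}+\frac\gamma4\mu_B(y_B)h_B(y_B)^2\Big)\le\frac1\gamma\sum_B\frac1{\mu_B(y_B)}+\frac\gamma4\mathbb E_\pi h^2 .$$
Adding (2) completes the proof. □

## 6 Payoff Estimator Subroutines

### 6.1 Multiplicative Weights

Fix a family of load $\kappa$ with feature set $I$, and a parameter $\tau>0$. Each $i\in I$ has a learning rate $\eta_i=\sqrt{w_i/\tau}$ and two weights $W_i^\pm$, initially $1/d$. At step $t$ the procedure receives $\xi_t\in\mathbb R^I$ and outputs
$$p_t=\sum_{i\in I}(W_i^+-W_i^-)\,b_{t,i}/\eta_i .$$
It then receives $s_t\in[-1,1]$ and multiplies $W_i^\pm$ by $1\pm s_tb_{t,i}$. We use it in two modes:

- **(a)** $b_{t,i}=\eta_i\xi_{t,i}$, provided these numbers lie in $[-\frac12,\frac12]$.
- **(b)** $b_{t,i}=\tanh(\eta_i\xi_{t,i})$, provided $s_t=\pm1$.

**Lemma 3.** *Let $H=2+\beta\ln(2^kd)=O(L)$. In either mode, after any number of steps,*
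$$\sum_ts_t\Big(\sum_{i\in I}\theta_i\xi_{t,i}-p_t\Big)\le H\sqrt{\kappa\tau}+\sum_{i\in I}\eta_i|\theta_i|\sum_ts_t^2\xi_{t,i}^2 .$$

*Proof.* In both modes, $\ln(1\pm s_tb_{t,i})\ge\pm u-u^2$ for $u=\eta_is_t\xi_{t,i}$. In mode (b) this holds because $1\pm\tanh u=e^{\pm u}/\cosh u$.

For $\theta_i\ne0$, let $W_i$ be the final weight whose sign matches that of $\theta_i$. Then
$$\eta_i\theta_i\sum_ts_t\xi_{t,i}-\eta_i^2|\theta_i|\sum_ts_t^2\xi_{t,i}^2\le|\theta_i|\ln(dW_i)\le W_i+|\theta_i|\ln(2^kd),$$
where we used $\ln(W_i/|\theta_i|)\le W_i/|\theta_i|$. Divide by $\eta_i$ and sum over $i$. By Lemma 1, $\sum_i|\theta_i|/\eta_i\le\beta\sqrt{\kappa\tau}$. The quantity $\sum_i(W_i^++W_i^-)/\eta_i$ starts at no more than $2\sqrt\tau$ and changes by exactly $s_tp_t$ at step $t$. Hence $\sum_iW_i/\eta_i\le2\sqrt\tau+\sum_ts_tp_t$, and the claim follows. □

### 6.2 Squared Error

`SqEst` uses mode (a) on all of $\mathcal E$, with the load $\kappa\le k\rho$ found by peeling, with $\tau=4\beta^2\kappa$, and with inputs $\xi=\psi(x)$. This is allowed because $w_i\le\kappa$. Its current estimate is $\hat F=\sum_i(W_i^+-W_i^-)\psi_i$.

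Given a context $c$, it first maximizes and minimizes $\hat F(\cdot,c)$ by dynamic programming. If some $y$ has $\hat F(y,c)>2$, it updates at $(y,c)$ with $s=-1$. If some $y$ has $\hat F(y,c)<-1$, it updates with $s=1$. It repeats these *corrections* until $\hat F(\cdot,c)$ has values in $[-1,2]$, and outputs that function. When told an action $y$ and its payoff, it updates with $s=(F(y,c)-\hat F(y,c))/2$.

**Lemma 4.** *The total squared error of `SqEst` on the actions it is told, and its total number of corrections, are both $O(\kappa L)$.*

*Proof.* Every update of either kind satisfies $s\,(F(x)-\hat F(x))\ge s^2$. By Lemmas 3 and 1,
$$\sum_ts_t\big(F(x^t)-\hat F_t(x^t)\big)\le H\sqrt{\kappa\tau}+\beta\sqrt{\kappa/\tau}\sum_ts_t^2. \tag{3}$$
Since $\beta\sqrt{\kappa/\tau}=\frac12$, we obtain $\sum_ts_t^2\le4\beta H\kappa$. □

### 6.3 Absolute Error

Squared error $\widetilde O(\rho)$ over $d$ uncertain rounds would give absolute error $\widetilde O(\sqrt{d\rho})$. This is wasteful when a small part of the graph is much denser than the rest. `AbsEst` instead runs one predictor for each scale $j=0,\dots,L-1$.

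Fix $j$, and peel until the remaining set $U$ has $r(U)\le2^j$. Every set $U'$ from which a variable was deleted has $r(U')>2^j$, so
$$\frac{r(U')}{|U'|}\le\frac{\Psi^2}{r(U')}\le\frac{\Psi^2}{2^j}.$$
The members of $\mathcal E$ not contained in $U$ thus have a load $\kappa_j\le k\Psi^2/2^j$, which the peeling computes. Let $I$ be their features, and let $\phi(x)\in\{0,1\}^{r(U)}$ list the other features. Set
$$\tau_j=L2^j,\qquad\sigma_j=4(H+\beta+2^k)\sqrt{\kappa_j/\tau_j}.$$

Predictor $j$ changes its state only when it errs by more than $\sigma_j$. Let $x^1,\dots,x^{t-1}$ be the inputs on which this has happened, and let $x^t$ be the current input. Write $\phi_s=\phi(x^s)$ and
$$\Sigma_t=\tfrac1d\,\mathrm{Id}+\sum_{s<t}\phi_s\phi_s^\top,\qquad\ell_t=\phi_t^\top\Sigma_t^{-1}\phi_t .$$
For any function $h$, define its ridge prediction and normalized residual by
$$\Pi_t(h)=\phi_t^\top\Sigma_t^{-1}\sum_{s<t}h(x^s)\phi_s,\qquad Z_t(h)=\frac{h(x^t)-\Pi_t(h)}{\sqrt{1+\ell_t}} .$$
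Both are linear in $h$. We use the ridge regression identity (see Zhdanov and Kalnishkan, 2010):
$$\sum_tZ_t(h)^2=\min_\alpha\Big\{\frac{\|\alpha\|^2}d+\sum_t\big(h(x^t)-\alpha\cdot\phi_t\big)^2\Big\}. \tag{4}$$

The predictor runs mode (b) with parameter $\tau_j$ on the inputs $\xi_{t,i}=Z_t(\psi_i)$, which it can compute before seeing the payoff. It predicts $\Pi_t(F)+\sqrt{1+\ell_t}\,p_t$. Its signed error is $\sqrt{1+\ell_t}\,(Z_t(F)-p_t)$. If this exceeds $\sigma_j$ in absolute value, it stores $x^t$ and updates with $s_t$ equal to the sign of the error.

**Lemma 5.** *Predictor $j$ errs by more than $\sigma_j$ fewer than $\tau_j$ times.*

*Proof.* Drop the index $j$, and suppose that $\tau$ inputs have been stored. Write $F=F_U+\sum_{i\in I}\theta_i\psi_i$ with $F_U\in\mathcal F_U$.

Taking $\alpha$ in (4) to be the coefficient vector of $F_U$ gives $\sum_tZ_t(F_U)^2\le4^k$. Taking $\alpha=0$ gives $\sum_t\xi_{t,i}^2\le\sum_t\psi_i(x^t)$. Lemmas 3 and 1 now yield
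$$\sum_{t\le\tau}|Z_t(F)-p_t|\le2^k\sqrt\tau+H\sqrt{\kappa\tau}+\sum_{t\le\tau}\sum_{i\in I}\eta_i|\theta_i|\psi_i(x^t)\le\frac{\sigma\tau}4 .$$
Also, since $\tau\le d^2$ and $r(U)\le\tau/L$,
$$\prod_{t\le\tau}(1+\ell_t)=\frac{\det\Sigma_{\tau+1}}{\det\Sigma_1}\le(1+\tau d)^{r(U)}\le16^\tau .$$
By the AM–GM inequality, the geometric mean of the $\tau$ absolute errors is at most $4\cdot\sigma/4=\sigma$. But each of them exceeds $\sigma$, a contradiction. □

In each round, `AbsEst` forms a list of intervals. Let $Y_{-1}=[0,1]$. For $0\le j<L$, let $Y_j$ be the closed interval of radius $\sigma_j$ around prediction $j$. If $\psi(x)$ lies in the span of the earlier feature vectors, then $F(x)$ is determined, and we let $Y_L=\{F(x)\}$. Otherwise $Y_L=\emptyset$. This last rule is the estimator of Amin et al. The output is any point of the last nonempty intersection $Y_{-1}\cap\dots\cap Y_j$.

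**Theorem 1.** *Under Assumption 1, `AbsEst` is deterministic, takes time polynomial in $d$ per round, and has total absolute error $O(\Psi L^{5/2})$ on every sequence.*

*Proof.* If every interval contains the payoff, the error is zero. Otherwise charge the round to the first $j$ whose interval misses it. The payoff and the output then both lie in $Y_{j-1}$.

By Lemma 5, an index $j<L$ is charged at most $\tau_j$ times. Index $L$ is charged at most $d\le\tau_L:=L2^L$ times. The total error is at most $\tau_0+\sum_{j=1}^L2\sigma_{j-1}\tau_j$. Each summand is $O(L\sqrt{\kappa_{j-1}\tau_{j-1}})=O(\Psi L^{3/2})$. □

## 7 Graphical Bandits Algorithm

Let $\mathcal K_t$ be the span of the feature vectors played before round $t$. For a context $c$, let $\mathcal V_c$ be the span of the vectors $\psi(y,c)$ over all $y$. The number of equations missing in round $t$ is
$$q_t=\dim(\mathcal K_t+\mathcal V_{c^t})-\dim\mathcal K_t .$$

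A *probe around $y$* is a joint action $y'$ such that the set of variables on which $y'$ differs from $y$ belongs to $\mathcal E$. There are $r(A)=O(n)$ probes, including $y$ itself.

**Lemma 6.** *For any $y$ and $c$, the vectors $\psi(y',c)$ of the probes around $y$ span $\mathcal V_c$. Moreover, summing over these probes,*
$$\sum_{y'}|F(y',c)-F(y,c)|=O(\Delta+1).$$

*Proof.* Consider the model on $A$ alone, with $y$ as the default assignment. The probes are the points $x^{(i)}$ of (1), so a function in $\mathcal F_A$ that vanishes on them is zero. Every linear combination of the functions $\psi_i(\cdot,c)$ lies in $\mathcal F_A$, which proves the first claim.

Expand $F(\cdot,c)$ in this new basis. The load and weights are $O(1)$, so by Lemma 1 the coefficients have total absolute value $O(1)$. The difference $F(y',c)-F(y,c)$ is the sum of the coefficients of the nonconstant features active at $y'$. Each such feature is active at $O(\Delta+1)$ probes. □

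---
**Algorithm 1** `ProbeBandits`

In each round $t$:

1. If $q_t=0$, then $F(\cdot,c^t)$ is determined. Play a maximizer, found by dynamic programming, and end the round.
2. Obtain $\hat F(\cdot,c^t)$ from `SqEst`, and draw $y$ using `SampleAct` with $\gamma=\sqrt{nd/(\kappa L)}$.
3. If $\psi(y,c^t)\notin\mathcal K_t$, play $y$.
4. Otherwise, compute $F(y,c^t)$ from earlier payoffs. Play a probe $y'$ around $y$, chosen uniformly among those with $\psi(y',c^t)\notin\mathcal K_t$.
5. Give $y$ and $F(y,c^t)$ to `SqEst`.

---

By Lemma 6, step 4 has at least $q_t$ probes to choose from. Probing can be expensive when $q_t$ is small, but this cannot happen often.

**Lemma 7.** *For every $q\ge1$, at most $q\,r(C)$ rounds have $1\le q_t\le q$.*

*Proof.* Consider only such rounds. Call one a *pivot* if its vector of context features is outside the span of those of the earlier ones. There are at most $r(C)$ pivots. For each pivot $s$, choose at most $q$ vectors that extend $\mathcal K_s$ to $\mathcal K_s+\mathcal V_{c^s}$. Let $\mathcal N$ be the span of all these vectors, so $\dim\mathcal N\le q\,r(C)$.

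Every feature is the product of an action feature and a context feature. So for each round $t$ under consideration, $\mathcal V_{c^t}$ lies in the sum of the spaces $\mathcal V_{c^s}$ over pivots $s\le t$, and hence in $\mathcal K_t+\mathcal N$. The vector played lies in $(\mathcal K_t+\mathcal N)\setminus\mathcal K_t$, so $\dim(\mathcal K_{t+1}\cap\mathcal N)>\dim(\mathcal K_t\cap\mathcal N)$. This can happen at most $\dim\mathcal N$ times. □

**Theorem 2.** *Under Assumptions 1 and 2, `ProbeBandits` takes time polynomial in $d$ per round, and its regret at every horizon is*
$$O\Big(\sqrt{n\,d\,\rho\,L}+(\Delta+1)\,r(C)\,L\Big).$$

*Proof.* Rounds with $q_t=0$ have no regret. Every other round raises $\dim\mathcal K_t$, so there are at most $d$ of them. By Lemmas 2 and 4, the actions drawn in step 2 have expected total regret
$$O(nd/\gamma+\gamma\kappa L)=O(\sqrt{nd\rho L}).$$

By Lemma 6, replacing $y$ by a probe adds $O((\Delta+1)/q_t)$ in conditional expectation. By Lemma 7, the $j$th smallest positive $q_t$ is at least $j/r(C)$. Hence $\sum_{t:q_t>0}1/q_t\le r(C)(1+\ln d)$.

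The running time follows from Lemmas 2 and 4, since Lemma 6 lets us compute $q_t$ by linear algebra on $O(n)$ probes. □

### 7.1 Probabilistic Payoffs

The same subroutines give a bound that depends only logarithmically on the rank when the observed payoff is a random $f^t\in[0,1]$ with conditional mean $F(y^t,c^t)$.

**Corollary 1.** *Under Assumptions 1 and 2, with random payoffs and known $T$, a polynomial-time algorithm has regret $O(\sqrt{nL}\,\rho^{1/4}T^{3/4})$.*

*Proof.* The claim is trivial if $T<\kappa$. Otherwise, always play the action drawn by `SampleAct`. Run `SqEst` with $\tau=T+4\beta^2\kappa$ and $s=(f^t-\hat F(y^t,c^t))/2$.

In (3), each correction adds at least $1$ to the left side and at most $\frac12$ to the right side. Each of the $T$ ordinary updates adds at least $-2$ to the left side, so there are polynomially many corrections. In conditional expectation, an ordinary update adds half the squared error of $\hat F$ to the left side. The expected total squared error is therefore $O(L\sqrt{\kappa T})$. By Lemma 2 the regret is $O(nT/\gamma+\gamma L\sqrt{\kappa T})$, and we choose $\gamma$ to balance the two terms. □

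## 8 Rank and Graph Structure

We now prove the lower bounds. The span of the features of any family closed under subsets is invariant under permuting the values of each variable, and these permutations act transitively on assignments. So if $\varphi$ is an orthonormal basis of this span under the uniform distribution, then $\|\varphi(x)\|^2$ is constant and equals the dimension.

In the next two proofs we draw a Gaussian function and then condition on its being bounded. Before conditioning, we extend the learner arbitrarily to observations outside the model.

**Theorem 3.** *Under Assumption 1, $E^*=\Omega(\Psi/\sqrt{\log m})$. Hence $E^*=\widetilde\Theta(\Psi)$.*

*Proof.* Fix a nonempty $U$, let $r=r(U)$, and let $\varphi$ be an orthonormal basis of $\mathcal F_U$. Put $G=g\cdot\varphi/\sqrt r$ for a standard Gaussian vector $g$. Each $G(x)$ is standard normal. With $\Lambda=4\sqrt{|U|\ln m}$, a union bound gives $\Pr(\max|G|>\Lambda)\le2m^{-7|U|}\le1/64$. Let $F=\frac12+G/(2\Lambda)$.

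Present $\lceil r/2\rceil$ independent uniform assignments. Given the past and $x^t$, the value $G(x^t)$ is Gaussian. Its variance is $1/r$ times the squared distance from $\varphi(x^t)$ to the span of the earlier vectors. This variance is at most 1 and has mean at least $1/2$, so it is at least $1/4$ with probability at least $1/3$. In that case any prediction of $G(x^t)$ is off by at least $1/4$ with probability at least $3/5$.

After conditioning on $\max|G|\le\Lambda$, the function $F$ is a valid payoff function. Each round then has error at least $1/(8\Lambda)$ with probability at least $1/5-1/64$. The expected total is $\Omega(r/\Lambda)$. □

The next two theorems correspond to the two terms of Theorem 2. For $v\in A$ and $U\subseteq C$, let $\mathcal H_v(U)$ be the span of the features $(e,a)$ with $e\subseteq U$ and $e\cup\{v\}\in\mathcal E$.

**Theorem 4.** *Let $\emptyset\ne J\subseteq A$ and $U\subseteq C$, and suppose $\dim\mathcal H_v(U)\ge D$ for all $v\in J$. Then*
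$$R^*=\Omega\bigg(|J|\,D\sqrt{\frac{|J|}{(|J|+|U|)\log m}}\bigg).$$

*Proof.* Fix surjections $\epsilon_v:X_v\to\{\pm1\}$. Let $\varphi_v$ be an orthonormal basis of $\mathcal H_v(U)$, of size $D_v$. For a standard Gaussian vector $g=(g_v)_{v\in J}$, put
$$z_v(c)=\frac{g_v\cdot\varphi_v(c)}{\sqrt{D_v}},\qquad G(y,c)=\sum_{v\in J}\epsilon_v(y_v)z_v(c).$$
Each value of $G$ has variance $|J|$. With $\Lambda=4\sqrt{|J|(|J|+|U|)\ln m}$, we again have $\Pr(\max|G|>\Lambda)\le1/64$. Let $F=\frac12+G/(2\Lambda)$, and present independent uniform contexts.

After $t-1$ adaptively chosen linear observations, the posterior covariance of $g$ is an orthogonal projection of corank at most $t-1$. The posterior mean $\hat g$ thus satisfies $\mathbb E\|\hat g\|^2\le t-1$. The context $c^t$ is independent of $g$ and the past. So for $t-1\le|J|D/16$,
$$\mathbb E\,G(y^t,c^t)\le\sum_{v\in J}\frac{\mathbb E|\hat g_v\cdot\varphi_v(c^t)|}{\sqrt{D_v}}\le\sqrt{\frac{|J|(t-1)}D}\le\frac{|J|}4 .$$

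The optimal value $\sum_v|z_v(c^t)|$ has mean $\sqrt{2/\pi}\,|J|>3|J|/4$. The regret for $G$ is at most twice this value. By Cauchy–Schwarz, the event $\max|G|>\Lambda$ therefore contributes at most $|J|/4$ to its expectation. Conditioned on the complementary event, each of at least $|J|D/16$ rounds has expected regret at least $|J|/(8\Lambda)$ for $F$. □

Call a model *fully coupled* if $e\cup e'\in\mathcal E$ whenever $e\subseteq A$ and $e'\subseteq C$ belong to $\mathcal E$. This is the largest model with a given structure on the actions and a given structure on the contexts. It has $d=r(A)\,r(C)$.

**Theorem 5.** *In a fully coupled model, $R^*\ge(\Delta+1)\,r(C)/16$.*

*Proof.* Let $v$ have neighbors $u_1,\dots,u_\Delta$ in $G_A$. Let $h(y)$ indicate that $y_v$ is not the default, and let $\epsilon(y)=(1,\epsilon_{u_1}(y_{u_1}),\dots,\epsilon_{u_\Delta}(y_{u_\Delta}))$, with signs as above. There is a finite set $\mathcal Z\subseteq\mathbb R^{\Delta+1}$ of vectors with $\|z\|_1=1/4$ and nonnegative first entry such that any $\Delta$ or fewer of the vectors $\epsilon(y)$ are all orthogonal to some $z\in\mathcal Z$.

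Present the $r(C)$ contexts $c^{(i)}$ of (1) in order, each for a block of $\tau$ rounds. Consider the payoff functions
$$F_0=\tfrac12-\tfrac18h(y),\qquad F_{i,z}=F_0+h(y)\,\psi_i(c)\,\big(z\cdot\epsilon(y)\big).$$
All are valid. The function $F_{i,z}$ agrees with $F_0$ before block $i$. In block $i$ its maximum is $5/8$, so actions with $h=0$ have regret $1/8$.

Suppose that under $F_0$, in every block, the learner plays $h=1$ more than $\Delta$ times with probability at least $1/2$. Then its regret under $F_0$ is at least the claimed bound.

Otherwise some block $i$ has at most $\Delta$ such plays with probability at least $1/2$. For some fixed $z$, with probability at least $1/(2|\mathcal Z|)$ this happens and all these plays have $z\cdot\epsilon(y)=0$. On that event the history through block $i$ is the same under $F_{i,z}$. The regret under $F_{i,z}$ is then at least $(\tau-\Delta)/(16|\mathcal Z|)$, which exceeds the claimed bound for large $\tau$. □

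This argument may need a horizon exponential in a power of $\Delta$. For bounded $\Delta$, a horizon polynomial in $d$ suffices.

Call the contexts *balanced* if $C\neq\emptyset$ and $r(U)/|U|=O(r(C)/|C|)$ for all nonempty $U\subseteq C$. When the context variables have a common domain size, this includes pairwise potentials on any regular graph, tree or connected planar graph. It also includes the family of all context potentials of a fixed arity.

**Corollary 2.** *Under Assumptions 1 and 2, a fully coupled model with balanced contexts has*
$$R^*=\widetilde\Theta\Big(d\Big(\frac{\Delta+1}n+\sqrt{\frac n{|V|}}\Big)\Big),$$
*and `ProbeBandits` attains this bound.*

*Proof.* Here $d=\Theta(n\,r(C))$. The lower bound follows from Theorem 5, and from Theorem 4 with $J=A$, $U=C$ and $D=r(C)$.

For the upper bound, let $\rho_C=r(C)/|C|\ge1$. Take $J\subseteq A$ and $U\subseteq C$, not both empty, and put $a=\max(|J|,1)$ and $b=\max(|U|,1)$. Then $r(J\cup U)=r(J)r(U)=O(ab\rho_C)$, while $|J\cup U|\ge\max(a,b)$. Hence $\rho=O(\rho_C\min(n,|C|))=O(d/|V|)$, and Theorem 2 gives the claim. □

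**Example 1.** *Rank does not determine estimation error.* Take pairwise potentials on $N$ binary variables. A path has rank $\Theta(N)$ and $E^*=\widetilde\Theta(N^{1/2})$. Now turn $\sqrt N$ of its vertices into a clique. The rank is still $\Theta(N)$. Since $r(U)=O(\min(|U|^2,N))$, the clique attains $\Psi$ up to a constant, and $E^*=\widetilde\Theta(N^{3/4})$.

**Example 2.** *Regret can be polynomially below the rank.* The advertising model of Section 3.3 is fully coupled and balanced. It has rank $\Theta(nN)$ and
$$R^*=\widetilde\Theta\big(N+n^{3/2}N^{1/2}\big),$$
which is $\widetilde\Theta(d^{3/4})$ when $N=n^3$. Replacing the path of design choices by a star changes neither the rank nor the treewidth, but raises $R^*$ to $\Theta(d)$.

## 9 Conclusions and Future Work

We have determined, up to logarithmic factors, the total error of learning any graphical payoff function of bounded arity without noise. We have done the same for total regret in fully coupled models with balanced contexts that satisfy Assumption 2. In both problems the rank is discounted according to the number of variables over which it is spread.

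Our regret bounds apply beyond that class, but there they need not match. For fully coupled models with unbalanced contexts, we do not know whether the factor $\sqrt{d\rho}$ in Theorem 2 can be replaced by $\Psi$. The obstacle is that `AbsEst` does not announce which of its predictions will be poor, while `SampleAct` must set its exploration rate beforehand. Matching bounds for large action domains and dense action subgraphs also remain open.
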